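\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ours}{\texttt{Encore}}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{\texttt{Encore}}: The Forward and Backward Bit Complexity of Smooth
Pipeline-Parallel Learning with Symmetric Convex Activation Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
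\maketitle

\begin{abstract}
Pipeline-parallel training sends activations forward and gradients backward across each
cut of a model. We determine how the number of bits needed in each direction depends on
the shape of the activation set. Suppose that the output of each stage, and its derivatives
up to order three, lie in a known symmetric convex set of radius one. Consider a cut with
set $K\subset\R^d$, an initial gap $\Delta\le1$, an accuracy
$\varepsilon\le c\min\{\Delta,d^{-1/2}\}$, and unrestricted parameter dimension. Up to
factors polynomial in the number of workers, the worst-case cost of finding an
$\varepsilon$-stationary point is
\[
\Theta\big(\W(K)^2\Delta\varepsilon^{-3}\big)\text{ bits forward}
\qquad\text{and}\qquad
\Theta\big(\F(K)^2\Delta\varepsilon^{-3}\big)\text{ bits backward}.
\]
Here $\W(K)$ is the Gaussian width, and $\F(K)$ is the largest Frobenius norm of a linear
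map that takes the Euclidean unit ball into $K$. The two costs can differ by a factor of
order $d$. The lower bounds hold for all interactive protocols, with unlimited storage and
computation. The upper bounds come from \ours, an adaptive form of lazy sampling that
gives exactly unbiased gradients through nonlinear stages without per-sample storage. It
uses shared randomness and codebooks from Talagrand's majorizing measure theorem. We do
not claim that it is computationally efficient for general $K$.
\end{abstract}

\section{Introduction}

A model that is too large for one device can be cut into consecutive stages and spread
over several \cite{gpipe}. Every training sample then crosses every cut twice, and on slow
links this traffic sets the speed of training. Recent systems reduce it about a hundredfold
by restricting what crosses a cut to a subspace \cite{protocol}, a learned bottleneck
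\cite{resbm}, or a sparse vector \cite{coverpipe}. These designs raise a basic question:
\emph{which property of the activation set determines the number of bits that training
needs?} We answer it for smooth stages and symmetric convex sets. The answer is different
for the two directions.

\textbf{Problem statement.} There are $E\ge2$ workers on a line, and link $e$ joins workers
$e$ and $e+1$. Worker $e$ holds a stage map $a_e$, a penalty $r_e$, and parameters
$w_e\in\R^{n_e}$. With $\w=(w_1,\dots,w_E)$, the objective is
\begin{equation}\label{eq:problem}
\ell(\w)=\Ex_{x\sim\mathcal D}[L(x;\w)]+\sum_{e=1}^E r_e(w_e),\qquad
L(x;\w)=y_E,\qquad y_e=a_e(y_{e-1},w_e;x)\in\R^{d_e},
\end{equation}
where $d_0=0$ and $d_E=1$. The sample index $x$ is drawn from a shared seed. The data that
worker $e$ holds for this index, such as inputs or labels, are part of its private map
$a_e$. The formulation of Kong et al.\ \cite{clapping} is the case in which $r_e=0$ and only
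$a_1$ depends on $x$. The goal is a point $\hat\w$ with
$\Ex\|\nabla\ell(\hat\w)\|\le\varepsilon$, where worker $e$ outputs $\hat w_e$.

The activation $y_e$ lies in an \emph{activation body} $K_e$. By this we mean a compact,
convex, origin-symmetric set whose largest Euclidean norm is one. Two quantities will
govern the communication:
\begin{equation}\label{eq:widths}
\W(K)=\Ex\max_{y\in K}\ip gy,\qquad
\F(K)=\max\{\|J\|_F:\ J\text{ linear},\ J\B\subset K\}.
\end{equation}
Here $g$ is a standard Gaussian vector and $\B$ is a Euclidean unit ball.

\textbf{Fundamental challenges.} A compressed activation is fed to a nonlinear map that the
sender does not know, so unbiased compression need not give an unbiased gradient. We remove
the bias by occasionally sending finer descriptions. Their cost must then be controlled
over all scales at once, although no worker after the first sees the true activation. A
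lower bound faces a different obstacle. A protocol may cache activations, summarize many
samples in one message, or transmit parameters, so one cannot simply charge it for each
sample.

\subsection{Limitations in existing works}

\textbf{(L1) Removing the bias is expensive.} AQ-SGD \cite{aqsgd} keeps an activation for
each training sample. Clapping \cite{clapping} avoids this storage by reusing samples. Its
always-compressed variant FC has an $O(\varepsilon^{-6})$ iteration bound. Its variant FU
reaches $O(\varepsilon^{-4})$, but sends raw vectors in a constant fraction of the
iterations.

\textbf{(L2) The guarantees ignore the activation set.} The analyses in
\cite{aqsgd,clapping,perturbed} take the accuracy of the compressor, or the size of the
perturbation, as given. They do not say how many bits a given architecture needs, or how
to divide them between the two directions.

\textbf{(L3) There is no matching converse.} These works give no lower bound for general
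protocols. The bit lower bounds of \cite{mayekar,kim} concern a single optimizer that
receives quantized stochastic gradients.

\subsection{Contributions}

Our results assume that stage outputs, and their derivatives up to order $k$, lie in known
activation bodies (Assumption~\ref{as:stage}). They also assume smooth penalties and an
initial gap of at most $\Delta\le1$ (Assumption~\ref{as:gap}). Write $\W_e=\W(K_e)$ and
$\F_e=\F(K_e)$. The upper bounds below are in expectation and omit factors polynomial
in $E$.

\textbf{(C1).} For $k=2$, \ours{} computes an exactly unbiased gradient with bounded second
moment. It sends $O(\W_e^2)$ bits forward and $O(\F_e^2)$ bits backward on link $e$. It
makes fewer than five forward passes on average and keeps no per-sample cache
(Theorem~\ref{thm:unbiased}). This addresses (L1).

\textbf{(C2).} For $k=3$ and $\varepsilon\le\Delta$, training with \ours{} uses
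$O(\W_e^2\Delta\varepsilon^{-3})$ bits forward and $O(\F_e^2\Delta\varepsilon^{-3})$ bits
backward, on all links at once (Theorem~\ref{thm:upper}). There is no other dependence on
dimension and no logarithm in $1/\varepsilon$. This addresses (L2).

\textbf{(C3).} Both bounds in (C2) are optimal for \emph{every} activation body, when
$\varepsilon\le c\min\{\Delta,d_e^{-1/2}\}$ and the parameter dimension is unrestricted.
Each lower bound holds for all protocols, even if the opposite direction is free
(Theorem~\ref{thm:lower}). This addresses (L3).

\begin{table}[t]
\centering
\caption{Communication on link $e$, with $\Delta$ and $E$ fixed. The first three rows are
converted from the rates listed in \cite{clapping}, with $N$ training samples. Their
assumptions differ from ours: they allow arbitrary Lipschitz constants and bound the mean
squared gradient norm. The last row requires the range of $\varepsilon$ in
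Theorem~\ref{thm:lower}.}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Method}&\textbf{Forward}&\textbf{Backward}&\textbf{Per-sample storage}\\
\midrule
AQ-SGD \cite{aqsgd}&\multicolumn{2}{c}{$O(N^2\varepsilon^{-4})$ compressed vectors}&yes\\
Clapping-FC \cite{clapping}&\multicolumn{2}{c}{$O(\varepsilon^{-6})$ compressed vectors}&no\\
Clapping-FU \cite{clapping}&\multicolumn{2}{c}{$O(\varepsilon^{-4})$ raw vectors}&no\\
\ours, $k=2$&$O(\W_e^2\varepsilon^{-4})$ bits&$O(\F_e^2\varepsilon^{-4})$ bits&no\\
\ours, $k=3$&$O(\W_e^2\varepsilon^{-3})$ bits&$O(\F_e^2\varepsilon^{-3})$ bits&no\\
\midrule
Any protocol&$\Omega(\W_e^2\varepsilon^{-3})$ bits&$\Omega(\F_e^2\varepsilon^{-3})$ bits&allowed\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notations.} The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm.
We write $a\lesssim b$ for $a\le Cb$ and $a\lesssim_E b$ for $a\le CE^Cb$, where $C$ is an
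absolute constant. For every matrix $J$, H\"older's inequality and
$\Ex\|J^\top g\|^4\le3\|J\|_F^4$ give
\begin{equation}\label{eq:ellipsoid}
\|J\|_F/\sqrt3\ \le\ \Ex\|J^\top g\|=\W(J\B)\ \le\ \|J\|_F .
\end{equation}
An activation body contains a unit vector, so $1\le\F(K)\le\sqrt3\,\W(K)$. The maximum that
defines $\F(K)$ is attained by a square matrix, since $J$ can be replaced by
$(JJ^\top)^{1/2}$.

\section{Prior Arts}

This section recalls the methods that we build on most directly. The sources of our other
tools are credited in Appendix~\ref{app:related}.

\subsection{Backpropagation with compressed activations}\label{sec:backprop}

Fix $x$ and $\w$. Let $f_e(y)=a_e(y,w_e;x)$, and let $J_e(y)$ be the Jacobian of $a_e$ with
respect to $(y,w_e)$. A \emph{path} is a list of activations $Y=(Y_0,\dots,Y_{E-1})$.
Backpropagation along $Y$ starts from $v_E=1$ and computes
\begin{equation}\label{eq:backprop}
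(v_{e-1},u_e)=J_e(Y_{e-1})^\top v_e\quad(e=E,\dots,1),\qquad G(Y):=(u_1,\dots,u_E).
\end{equation}
The exact path $y$, defined by $y_e=f_e(y_{e-1})$, has $G(y)=\nabla L(x;\w)$. The recursion
is linear in $v_e$, so unbiased backward messages preserve its mean. It is nonlinear in
$Y$, so unbiased forward messages need not \cite{clapping,perturbed}.

\subsection{AQ-SGD and Clapping}

Both methods reduce the forward error by revisiting a sample and compressing the change in
its activation. AQ-SGD waits for the next epoch, which is why it needs a cache. Clapping
revisits the sample immediately with a preset probability. Its authors call this lazy
sampling, and they note that their guarantees do not cover adaptive refresh rules. We keep
their idea of immediate reuse and let the observed compression error decide how long it
lasts.

\section{\ours{} Algorithm}\label{sec:algorithm}

Algorithm~\ref{alg:encore} processes one sample at fixed parameters. It has four
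components.

\textbf{Chained codebooks.} Link $e$ has public finite codebooks
$\mathcal T_{e,n}\subset K_e$, $n\ge0$, that satisfy
\begin{equation}\label{eq:codebook}
\log|\mathcal T_{e,n}|\lesssim\W_e^2\,2^n,\qquad
\sum_{n\ge0}2^{n/2}\dist(y,\mathcal T_{e,n})\le1\quad\text{for every }y\in K_e .
\end{equation}
They exist by Lemma~\ref{lem:codebook}. The levels that dominate this sum can depend on
$y$, which is why we refresh adaptively.

\textbf{Stable quantization.} Rounding to the nearest codeword can double an error that
was inherited from earlier links. We instead send a short convex combination $Q_{e,n}(z)$
of codewords. Lemma~\ref{lem:quantizer} constructs it so that
\begin{equation}\label{eq:stable}
\|Q_{e,n}(z)-t\|\le(1+1/E)\|z-t\|\quad\text{for every }t\in\mathcal T_{e,n}.
\end{equation}
This keeps the dependence on depth polynomial.

\textbf{Residual-driven lazy sampling.} After each pass the workers agree on the largest
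quantization residual. This number bounds the distance to the exact path, which they do not
know. They keep the sample for a finer pass with a probability set by the best residual so
far. Inverse-probability weights then remove the bias exactly.

\textbf{Sketched backward pass.} A backward message consists of a scale and
$O(E\F_e^2)$ signs of shared Gaussian projections (Lemma~\ref{lem:sketch}). The
reconstructed vector can be far from the true one. The receiver only multiplies it by a
Jacobian, and the variance of that product is controlled by a Frobenius norm.

\begin{algorithm}[t]
\caption{\ours$(x,\w)$}\label{alg:encore}
\begin{algorithmic}[1]
\STATE Draw a shared $U\sim\mathrm{Unif}(0,1)$. Set $n=0$, $P_0=1$, $R_{-1}=\infty$,
$\hat g=0$, and $G(Y^{-1}):=0$.
\WHILE{$U\le P_n$}
\STATE For $e=1,\dots,E-1$, worker $e$ computes $z_e=f_e(\hat y_{e-1})$ and sends
$\hat y_e=Q_{e,n}(z_e)$.
\STATE Agree on the least power of two $\rho_n\ge\max\{2^{-n},\max_e\|\hat y_e-z_e\|\}$.
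\STATE If $\rho_n<R_{n-1}$, set $(R_n,Y^n)=(\rho_n,\hat y)$. Otherwise set
$(R_n,Y^n)=(R_{n-1},Y^{n-1})$.
\STATE Run a sketched backward pass to get an unbiased estimate $\hat D_n$ of
$G(Y^n)-G(Y^{n-1})$.
\STATE Set $\hat g\gets\hat g+\hat D_n/P_n$ and $P_{n+1}=2^{-n/2}R_n/4$. Increase $n$ by one.
\ENDWHILE
\STATE \textbf{Return} $\hat g$, with block $e$ held by worker $e$.
\end{algorithmic}
\end{algorithm}

\textbf{Parameter updates.} Run on activations paired with their directional derivatives,
Algorithm~\ref{alg:encore} estimates Hessian--vector products. We use these for variance
reduction, as in \cite{spider,secondorder}. Start from $\w^0=0$. When $t$ is a multiple of
an epoch length $q$, let $m^t$ be the average of $b_0$ independent gradient estimates at
$\w^t$, each with a fresh sample. At all other steps, let
\begin{equation}\label{eq:vr}
m^t=m^{t-1}+\frac{\gamma}{b_1}\sum_{i=1}^{b_1}
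\Big[\text{estimate of }\nabla^2L(x_i;\w^{t-1}+s_i\gamma h^{t-1})\,h^{t-1}\Big],
\end{equation}
with fresh shared $x_i\sim\mathcal D$ and $s_i\sim\mathrm{Unif}(0,1)$. Each worker then
normalizes its own block, which needs no communication:
\begin{equation}\label{eq:update}
h_e^t=-\frac{m_e^t+\nabla r_e(w_e^t)}{\|m_e^t+\nabla r_e(w_e^t)\|},\qquad
w_e^{t+1}=w_e^t+\gamma h_e^t .
\end{equation}
Here $0/0=0$. The output is an iterate chosen uniformly with the shared seed.

\textbf{Memory overhead.} Between passes, a worker keeps a constant number of vectors of
activation size or parameter size. It also needs access to the codebooks. These depend only
on the activation bodies and on $E$, but they can be very large.

\section{Theoretical Analysis}

\subsection{Assumptions}

Fix public activation bodies $K_1,\dots,K_{E-1}$, and put $K_0=\{0\}$ and $K_E=[-1,1]$. All
maps are measurable in $x$, and $\ell$ is finite.

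\begin{assumption}[Order $k$]\label{as:stage}
For all $x$ and $e$, the map $a_e(\cdot,\cdot\,;x)$ is $k$ times continuously
differentiable. At every point of $K_{e-1}\times\R^{n_e}$, we have $a_e\in K_e$ if $e<E$,
and
\[
D^ja_e[h_1,\dots,h_j]\in K_e\qquad
\text{for all }1\le j\le k\text{ and }\|h_1\|,\dots,\|h_j\|\le1 .
\]
The derivatives are taken jointly in the input activation and the parameters.
\end{assumption}

\begin{assumption}\label{as:gap}
Each $\nabla r_e$ is $1$-Lipschitz, and $\ell(0)-\inf\ell\le\Delta$, where $\Delta\le1$.
\end{assumption}

\begin{remark}
For Euclidean balls, $k=2$ asks for bounded activations and bounded Lipschitz Jacobians.
This is comparable to the smoothness assumption of \cite{clapping}, with the constants set
to one. The case $k=3$ adds Lipschitz second derivatives, as in \cite{perturbed}. The unit
constants make the stages nonexpansive, and our polynomial dependence on $E$ relies on
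this.
\end{remark}

\textbf{Protocols.} The distribution $\mathcal D$, the dimensions, and an infinite random
seed are public. Worker $e$ knows $a_e$ and $r_e$ completely and has unlimited memory and
computation. An action of a worker is to send a bit to a neighbor, to wait for a bit from a
specified neighbor, or to halt with an output. Its next action is determined by its input,
the seed, and the bits it has read. Thus silence and timing carry no information. All
workers halt almost surely, and we count expected bits. Our upper bounds use the stages
only through their values and derivatives.

\subsection{\ours{} convergence}

The first result concerns a single sample. Proofs for this subsection are in
Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:unbiased}
Let Assumption~\ref{as:stage} hold with $k=2$. For all $x$ and $\w$,
Algorithm~\ref{alg:encore} satisfies
\[
\Ex\,\hat g=\nabla L(x;\w),\qquad \Ex\|\hat g\|^2\lesssim E^5 .
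\]
In expectation it makes fewer than five forward passes, and on each link $e$ it sends
$O(\W_e^2E^2\log E)$ bits forward and $O(\F_e^2E)$ bits backward.

If $k=3$ and worker $e$ holds $h_e$ with $\|h_e\|\le1$, the same cost gives an unbiased
estimate of $\nabla^2L(x;\w)h$ with second moment $O(E^8)$.
\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:stage} and~\ref{as:gap} hold with $k=3$, and let
$0<\varepsilon\le\Delta$. With suitable parameters, the iteration
\eqref{eq:vr}--\eqref{eq:update} returns $\hat\w$ with
$\Ex\|\nabla\ell(\hat\w)\|\le\varepsilon$. On every link $e$,
\[
\Ex[\text{forward bits}]\lesssim_E\frac{\W_e^2\Delta}{\varepsilon^3},\qquad
\Ex[\text{backward bits}]\lesssim_E\frac{\F_e^2\Delta}{\varepsilon^3}.
\]
For $k=2$, the same conclusions hold with $\varepsilon^4$ in the denominators.
\end{theorem}

\subsection{Lower bounds for all protocols}

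\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix $E\ge2$, any
activation bodies, a link $e$, and $\Delta\in(0,1]$. Suppose that a protocol achieves
$\Ex\|\nabla\ell(\hat\w)\|\le\varepsilon$ on every instance, of any parameter dimension,
that satisfies Assumptions~\ref{as:stage} and~\ref{as:gap} with $k=3$.
\begin{enumerate}
\item If $\varepsilon\le c\min\{\Delta,\W_e/\sqrt{d_e}\}$, then on some instance it sends at
least $c\,\W_e^2\Delta/\varepsilon^3$ expected bits forward on link $e$.
\item If $\varepsilon\le c\min\{\Delta,\F_e/\sqrt{d_e}\}$, then on some instance it sends at
least $c\,\F_e^2\Delta/\varepsilon^3$ expected bits backward on link $e$.
\end{enumerate}
In these instances, every stage after link $e$ is linear in its input activation.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. As usual for dimension-free bounds, the hard
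instances grow as $\varepsilon$ decreases. Their number of parameters has the same order as
the bound. Within the stated range, and up to factors polynomial in $E$,
Theorems~\ref{thm:upper} and~\ref{thm:lower} have three consequences for the worst case.

\textbf{Nonlinearity costs no extra bits.} The upper bound allows nonlinear stages, while
the lower bound already holds for stages that are linear in the activation.

\textbf{The directions cannot be traded.} One protocol attains all the lower bounds at
once. Extra bandwidth in one direction, or on another link, does not lower the order of any
of them.

\textbf{Per-sample storage does not improve the order.} The lower bound permits arbitrary
caches, and the upper bound uses none. This statement concerns general distributions, not
datasets of a prescribed size.

\section{Examples}

We report no numerical experiments. The following table evaluates the two coefficients for
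some natural activation bodies.

\begin{center}
\begin{tabular}{lcc}
\toprule
\textbf{Activation body} $K\subset\R^d$&\textbf{Forward:} order of $\W(K)^2$&
\textbf{Backward:} $\F(K)^2$\\
\midrule
Unit ball of an $s$-dimensional subspace&$s$&$s$\\
Ellipsoid $P\B$ with $\|P\|=1$&$\|P\|_F^2$&$\|P\|_F^2$\\
Convex hull of the $s$-sparse unit vectors&$s\log(2d/s)$&$s$\\
$\ell_1$ unit ball&$\log(2d)$&$1$\\
Cube $[-1,1]^d/\sqrt d$&$d$&$1$\\
\bottomrule
\end{tabular}
\end{center}

The Gaussian widths follow from \eqref{eq:ellipsoid}, from \cite{planvershynin} for sparse
vectors, and by direct calculation for the cube. For the last column, $J\B\subset K$ means
that $\|J^\top\theta\|\le\max_{y\in K}\ip\theta y$ for all $\theta$. For the ellipsoid and
the cube, square this inequality and sum it over the coordinate vectors. For the sparse
hull, square it and average it over sign vectors. The resulting bounds are attained by $P$,
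by a rank-one map, and by a coordinate projection, respectively.

A stage that ends in a fixed matrix $P$ is therefore charged for the stable rank of $P$.
The $\ell_1$ ball spans all of $\R^d$, yet needs only $O(\log 2d)$ forward bits per sample.
The cube describes $d$ neurons, each bounded with bounded derivatives, scaled by
$d^{-1/2}$. For this body, training needs order $d$ times more bits forward than backward.

\section{Conclusions}

For pipelines that satisfy our third-order assumptions, and for small $\varepsilon$, forward
communication is governed by the Gaussian width of the activation body. By
\eqref{eq:ellipsoid}, backward communication is governed by the Gaussian width of its widest
inscribed ellipsoid. Adaptive lazy sampling attains both, up to factors polynomial in the
depth.

Several restrictions remain. The bodies must be known, and we give no efficient general
construction of the codebooks. Assumption~\ref{as:stage} constrains derivatives as well as
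values. For example, an intermediate stage can act as the identity on its body only if that
body is a ball in a subspace. For $k=2$ there is a gap between $\varepsilon^{-3}$ and
$\varepsilon^{-4}$. We have not optimized the powers of $E$.

\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{More related works}\label{app:related}

\textbf{Debiasing and quantization.} Randomly truncated telescoping sums are due to McLeish
\cite{mcleish} and to Rhee and Glynn \cite{rheeglynn}. Zukerman, Hamoud, and Levy
\cite{zukerman} apply multilevel debiasing to data-parallel gradient compression, with level
probabilities adapted to the vector. Their sender knows the vector to be estimated, whereas
no worker in a pipeline does. Trade-offs between bits and error for mean estimation on the
Euclidean ball appear in \cite{suresh}. Gaussian sign measurements, and Gaussian width as an
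effective dimension, are standard in one-bit compressed sensing \cite{planvershynin}. Our
codebooks are those of generic chaining \cite{talagrand}. The iteration in
Lemma~\ref{lem:quantizer} is modeled on greedy core-set constructions \cite{badoiu}.

\textbf{Lower bounds.} Counting the outputs that a worker must be able to produce goes back
to Tsitsiklis and Luo \cite{tsitsiklis}. Our landscape draws on hidden descent paths
\cite{vavasis} and on chain functions \cite{carmon,arjevani}. The exponent
$\varepsilon^{-3}$ is known for stochastic oracle calls \cite{arjevani,secondorder}. Those
results do not bound communication between workers who know their own functions completely.
Lemma~\ref{lem:rotation} is a form of the classical fact that the average of all rotations
of a convex set is a ball \cite{blm}.

\section{Proof of the upper bounds}\label{app:upper}

\subsection{Proof roadmap}

\textbf{Step 1.} Lemmas~\ref{lem:codebook} and~\ref{lem:quantizer} construct the forward
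messages.

\textbf{Step 2.} Lemma~\ref{lem:sketch} constructs the backward messages.

\textbf{Step 3.} Proposition~\ref{prop:chain} analyzes Algorithm~\ref{alg:encore} in a form
that covers both gradients and Hessian--vector products. Theorem~\ref{thm:unbiased} follows.

\textbf{Step 4.} A descent inequality gives Theorem~\ref{thm:upper}.

Throughout this appendix, $\lambda=1+1/E$. Note that $\lambda^E<3$.

\subsection{Forward-side technical lemmas}

We use the majorizing measure theorem \cite[Theorem 2.4.1]{talagrand} in the following form.
There is an absolute constant $C_0$ such that every nonempty compact $Z\subset\R^d$ has
subsets $S_j$, $j\ge0$, with
\begin{equation}\label{eq:mmt}
|S_j|\le2^{2^j},\qquad \sup_{y\in Z}\sum_{j\ge0}2^{j/2}\dist(y,S_j)\le C_0\W(Z).
\end{equation}
This follows from the version with partitions by choosing one point in each cell.

\begin{lemma}[Codebooks]\label{lem:codebook}
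If $Z$ is nonempty and compact with $\W(Z)\le2\W_e$, then it has subsets $\mathcal T_{e,n}$
that satisfy \eqref{eq:codebook} for all $y\in Z$.
\end{lemma}
\begin{proof}
Take the least $j_0\ge0$ with $2^{j_0/2}\ge2C_0\W_e$, and set $\mathcal T_{e,n}=S_{n+j_0}$.
Since $\W_e\ge1/\sqrt3$, we have $2^{j_0}\lesssim\W_e^2$. Both claims now follow from
\eqref{eq:mmt}.
\end{proof}

\begin{lemma}[Stable quantizer]\label{lem:quantizer}
Let $\mathcal T$ be a nonempty finite set and $z$ a vector. There is a point $Q(z)$ in the
convex hull of $\mathcal T$ such that $\|Q(z)-t\|\le\lambda\|z-t\|$ for all
$t\in\mathcal T$. It is determined by a list of $O(E\log E)$ elements of $\mathcal T$.
\end{lemma}
\begin{proof}
Let $q_0$ be a point of $\mathcal T$ nearest to $z$, and put $\alpha=1-\lambda^{-2}$. While
some $t\in\mathcal T$ has $\|q_j-t\|>\lambda\|z-t\|$, set $q_{j+1}=(1-\alpha)q_j+\alpha t$.
For this $t$ we have $(1-\alpha)\|q_j-t\|^2>\|z-t\|^2$. Therefore
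\[
\|q_{j+1}-z\|^2=(1-\alpha)\|q_j-z\|^2+\alpha\|t-z\|^2-\alpha(1-\alpha)\|q_j-t\|^2
\le\lambda^{-2}\|q_j-z\|^2 .
\]
If the loop reaches $j=\lceil\log E/\log\lambda\rceil$, then
$\|q_j-z\|\le\|q_0-z\|/E\le\|t-z\|/E$ for every $t\in\mathcal T$. By the triangle
inequality it stops there. Let $Q(z)$ be the last iterate. Since $\alpha$ is public, the
list of chosen codewords determines $Q(z)$.
\end{proof}

\subsection{The backward sketch}

\begin{lemma}\label{lem:sketch}
Suppose that worker $e$ holds a matrix $M_e$ with $\|M_e\|\le1+2/E$, and that
$\|M_e\|_F\le6\F_e$ for $e<E$. Let worker $E$ hold a unit vector $v_E$, and define
$(v_{e-1},u_e)=M_e^\top v_e$. Then the workers can compute
$\hat u=(\hat u_1,\dots,\hat u_E)$ with $\Ex\hat u=u$ and $\Ex\|\hat u\|^2\lesssim1$. They
send $O(E\F_e^2)$ expected bits backward on link $e$, and none forward.
\end{lemma}
\begin{proof}
Set $\tilde v_E=\hat v_E=v_E$. Once worker $e$ has $\hat v_e$, it computes
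$(\tilde v_{e-1},\hat u_e)=M_e^\top\hat v_e$.

For $e<E$, worker $e+1$ encodes $\tilde v_e$ as follows. It sends in unary the least $j\ge0$
such that $\nu:=2^j\ge\|\tilde v_e\|$. Thus $\nu^2\le1+4\|\tilde v_e\|^2$. Let
$b=\lceil36E\F_e^2\rceil$, and take fresh shared standard Gaussian vectors $g_1,\dots,g_b$.
The worker sends independently drawn signs $s_i\in\{\pm1\}$ with conditional means
$(\|\tilde v_e\|/\nu)\operatorname{sign}\ip{g_i}{\tilde v_e}$. Worker $e$ forms
\[
\hat v_e=\sqrt{\pi/2}\;\frac\nu b\sum_{i=1}^bs_ig_i .
\]
We have $\Ex[\operatorname{sign}\ip gv\,g]=\sqrt{2/\pi}\,v/\|v\|$ for $v\ne0$, and
$s_i^2=1$. Given the past, $\hat v_e$ therefore has mean $\tilde v_e$ and covariance at most
$\pi\nu^2I/(2b)$. Linearity gives $\Ex\hat u=u$. We also obtain
\[
\Ex\big[\|M_e^\top\hat v_e\|^2\bigm|\tilde v_e\big]
\le(1+2/E)^2\|\tilde v_e\|^2+\frac{\pi}{2E}\big(1+4\|\tilde v_e\|^2\big).
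\]
Put $A_e=1+\Ex\|\tilde v_e\|^2+\sum_{i>e}\Ex\|\hat u_i\|^2$. Then $A_E=2$ and
$A_{e-1}\le(1+C/E)A_e$, so $A_e\lesssim1$ for all $e$. This bounds $\Ex\|\hat u\|^2$. It
also shows that the unary part of each message has expected length $O(1)$.
\end{proof}

\subsection{A master bound for one sample}

A \emph{regular chain} has three ingredients. The first is a family of public compact convex
sets $Z_0=\{0\},Z_1,\dots,Z_{E-1}$, with $Z_e\subset2\B$ and $\W(Z_e)\le2\W_e$ for $e\ge1$.
The second is a map $f_e:Z_{e-1}\to Z_e$ for each $e<E$. The third is a matrix-valued map
$J_e$ on $Z_{e-1}$ for each $e\le E$. Worker $e$ holds $f_e$ and $J_e$. For all
$y,y'\in Z_{e-1}$ we require
\begin{align}
\|f_e(y)-f_e(y')\|&\le\lambda\|y-y'\|&&(e<E),\label{eq:c1}\\
\|J_e(y)\|\le\lambda,\qquad\|J_e(y)-J_e(y')\|&\le4\|y-y'\|&&(e\le E),\label{eq:c2}\\
\|J_e(y)\|_F\le4\F_e,\qquad\|J_e(y)-J_e(y')\|_F&\le4\F_e\|y-y'\|&&(e<E).\label{eq:c3}
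\end{align}
Define $G$ by \eqref{eq:backprop}, starting from a fixed unit vector $v_E$. Let $y$ be the
exact path.

\begin{proposition}\label{prop:chain}
Run Algorithm~\ref{alg:encore} on a regular chain, using the codebooks of
Lemma~\ref{lem:codebook} for the sets $Z_e$. Then $\Ex\hat g=G(y)$ and
$\Ex\|\hat g\|^2\lesssim E^5$. The expected numbers of passes and bits are as in
Theorem~\ref{thm:unbiased}.
\end{proposition}
\begin{proof}
\emph{Differences of paths.} Let $Y,Y'$ be paths in $\prod_eZ_e$ with
$\max_e\|Y_e-Y_e'\|\le r$, where $r>0$ is known to all workers. Put $\beta=4Er$. Write
$J,J'$ for the two matrices at stage $e$, and $v_e,v_e'$ for the two backward vectors. The
pair $(v_e',(v_e-v_e')/\beta)$ starts from $(v_E,0)$. Up to a reordering of the output
coordinates, it follows the recursion of Lemma~\ref{lem:sketch} with
\[
M_e^\top=\begin{pmatrix}J'^\top&0\\(J-J')^\top/\beta&J^\top\end{pmatrix}.
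\]
By \eqref{eq:c2} and \eqref{eq:c3}, $\|M_e\|\le\lambda+1/E$, and $\|M_e\|_F\le6\F_e$ for
$e<E$. The outputs include $(G(Y)-G(Y'))/\beta$. Lemma~\ref{lem:sketch} thus gives an
unbiased estimate $\hat D$ of $G(Y)-G(Y')$, and
\begin{equation}\label{eq:difference}
\|G(Y)-G(Y')\|^2\le\Ex\|\hat D\|^2\lesssim E^2r^2 .
\end{equation}
For $\hat D_0$ we apply the lemma directly to $M_e=J_e(Y^0_{e-1})$, which gives
$\Ex\|\hat D_0\|^2\lesssim1$.

\emph{Residuals bound the error.} The quantizers are deterministic, so $Y^n$, $R_n$ and
$P_n$ can be defined for all $n$ without reference to $U$. Convexity gives $\hat y_e\in Z_e$.
Hence $0<R_n\le4$, and the sequence $P_n$ is nonincreasing with $P_{n+1}\le2^{-n/2}$. In
particular, the loop stops almost surely. At level $n$, condition \eqref{eq:c1} gives
$\|\hat y_e-y_e\|\le\rho_n+\lambda\|\hat y_{e-1}-y_{e-1}\|$. It follows that
\begin{equation}\label{eq:certificate}
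\max_e\|Y_e^n-y_e\|\le3ER_n .
\end{equation}
For $n\ge1$ we can therefore compute $\hat D_n$ as above, with $r=6ER_{n-1}$.

\emph{Residuals are summable.} Let $t\in\mathcal T_{e,n}$ be nearest to the exact activation
$y_e$, and put $\delta_{e,n}=\|t-y_e\|$. By \eqref{eq:stable}, at level $n$,
\[
\|\hat y_e-y_e\|\le\lambda\|z_e-t\|+\delta_{e,n}
\le\lambda^2\|\hat y_{e-1}-y_{e-1}\|+3\delta_{e,n}.
\]
So $\|\hat y_e-y_e\|$ and $\|z_e-y_e\|$ are both $O(\sum_i\delta_{i,n})$. This gives
$\rho_n\lesssim2^{-n}+\sum_i\delta_{i,n}$. The exact activations do not depend on $n$, so
\eqref{eq:codebook} yields
\begin{equation}\label{eq:sum}
\sum_{n\ge0}2^{n/2}R_n\le\sum_{n\ge0}2^{n/2}\rho_n\lesssim E .
\end{equation}

\emph{Mean and second moment.} Regard the $\hat D_n$ as generated for all $n$,
independently of one another and of $U$. Put $D_n=\Ex\hat D_n$ and
$I_n=\mathbf 1\{U\le P_n\}$, so that $\hat g=\sum_nI_n\hat D_n/P_n$. By
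\eqref{eq:difference} and \eqref{eq:sum}, $\sum_n\Ex\|\hat D_n\|<\infty$. Together with
\eqref{eq:certificate}, this gives
\[
\Ex\hat g=\sum_nD_n=\lim_nG(Y^n)=G(y).
\]
For $n\le j$ we have $\Ex[I_nI_j]/(P_nP_j)=1/P_n$. Hence, for every $N$,
\begin{align*}
\Ex\Big\|\sum_{n=1}^N\frac{I_n\hat D_n}{P_n}\Big\|^2
&=\sum_{n=1}^N\frac{\Ex\|\hat D_n\|^2+2\ip{D_n}{G(Y^N)-G(Y^n)}}{P_n}\\
&\lesssim E^4\sum_{n\ge1}\frac{R_{n-1}^2}{P_n}
=4E^4\sum_{n\ge0}2^{n/2}R_n\lesssim E^5 .
\end{align*}
Fatou's lemma and the bound on $\hat D_0$ give $\Ex\|\hat g\|^2\lesssim E^5$.

\emph{Cost.} Level $n$ is run with probability $P_n$, and
$\sum_nP_n\le1+\sum_{n\ge0}2^{-n/2}<5$. To agree on $\rho_n\in\{2^{-n},\dots,4\}$, the
workers pass a running maximum of exponents forward and pass the result back. This takes
$O(n+1)$ bits in each direction on each link.

By Lemmas~\ref{lem:codebook} and~\ref{lem:quantizer}, level $n$ sends
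$O(\W_e^22^nE\log E)$ bits forward on link $e$. Equation \eqref{eq:sum} gives
$\sum_nP_n2^n\lesssim E$, which proves the forward bound. The expected backward cost is
$O(\sum_nP_n(E\F_e^2+n+1))=O(E\F_e^2)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unbiased}}

Call a linear map \emph{$s$-bounded} if it takes $\B$ into $sK_e$. Such a map has operator
norm at most $s$ and Frobenius norm at most $s\F(K_e)$.

\emph{Gradients.} Take $Z_e=K_e$, with $f_e$ and $J_e$ as in Section~\ref{sec:backprop}.
Assumption~\ref{as:stage} says that $J_e(y)$ is $1$-bounded. Integrating $D^2a_e$ along a
segment in $K_{e-1}$ shows that $J_e(y)-J_e(y')$ is $\|y-y'\|$-bounded. So the chain is
regular, and Proposition~\ref{prop:chain} applies.

\emph{Hessian--vector products.} Put $\theta=E^{-3/2}$ and
$Z_e=K_e\times(\theta\sqrt e)K_e$, where $e$ is the stage index. Then $Z_e\subset2\B$ and
$\W(Z_e)\le2\W_e$. Consider the stages
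\[
\bar a_e(y,\dot y,w_e)=\big(a_e(y,w_e),\ Da_e(y,w_e)[\kappa]\big),\qquad
\kappa=(\dot y,\theta h_e).
\]
On $Z_{e-1}$ we have $\|\kappa\|\le\theta\sqrt e\le1/E$, so $\bar a_e$ maps into $Z_e$ for
$e<E$. Let $f_e=\bar a_e(\cdot,\cdot,w_e)$, and let $J_e$ be the Jacobian of $\bar a_e$:
\[
(\delta y,\delta\dot y,\delta w)\ \longmapsto\
\big(Da_e[(\delta y,\delta w)],\ \ Da_e[(\delta\dot y,0)]
+D^2a_e[\kappa,(\delta y,\delta w)]\big).
\]
The first two terms form a block-diagonal map of norm at most one. The third has norm at
most $1/E$. Thus $\|J_e\|\le\lambda$, which also gives \eqref{eq:c1}. Each of the three
terms is $1$-bounded, so $\|J_e\|_F\le3\F_e$ for $e<E$.

Now move $(y,\dot y)$ by a distance $s$ within $Z_{e-1}$. Each of the first two terms
changes by an $s$-bounded map. The third changes by a $2s$-bounded map, by the conditions
on $D^2a_e$ and $D^3a_e$. This proves \eqref{eq:c2} and \eqref{eq:c3}, so the chain is
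regular.

The second output of the last stage equals $\theta\ip{\nabla L(x;\w)}h$. With $v_E=(0,1)$,
the chain rule therefore gives $G(y)=\theta\nabla^2L(x;\w)h$. Apply
Proposition~\ref{prop:chain} and divide by $\theta$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Each stage is jointly $1$-Lipschitz. By induction, $y_e$ is $1$-Lipschitz in
$(w_1,\dots,w_e)$, so each stage Jacobian is $1$-Lipschitz in $\w$. The gradient is a
product of $E$ such matrices, padded with identity blocks, each of norm at most one. Hence
$\nabla L$ is $E$-Lipschitz and $\nabla\ell$ is $2E$-Lipschitz.

Let $\Lambda=CE^8$ bound the second moments in Theorem~\ref{thm:unbiased}. Run $N$
iterations with
\[
\gamma=\frac{\varepsilon}{3E^2},\quad
N=\Big\lceil\frac{3\Delta}{\gamma\varepsilon}\Big\rceil,\quad
q=\Big\lceil\frac1\varepsilon\Big\rceil,\quad
b_0=\Big\lceil\frac{72E\Lambda}{\varepsilon^2}\Big\rceil,\quad
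b_1=\Big\lceil\frac{144E\Lambda}{\varepsilon}\Big\rceil .
\]
Write $f=\Ex_xL(x;\cdot)$ and $\xi^t=m^t-\nabla f(\w^t)$. Given the past, the increment in
\eqref{eq:vr} has mean $\nabla f(\w^t)-\nabla f(\w^{t-1})$. So $\xi^t$ is a martingale
within each epoch, and
\[
\Ex\|\xi^t\|^2\le\frac{\Lambda}{b_0}+\frac{q\gamma^2\Lambda}{b_1}
\le\frac{\varepsilon^2}{36E}.
\]
By \eqref{eq:update}, $\|h^t\|^2\le E$ and
\[
\ip{\nabla\ell(\w^t)}{h^t}\le\sum_e\big(-\|\nabla_{w_e}\ell(\w^t)\|+2\|\xi_e^t\|\big)
\le-\|\nabla\ell(\w^t)\|+2\sqrt E\,\|\xi^t\| .
\]
Smoothness gives
$\ell(\w^{t+1})\le\ell(\w^t)+\gamma\ip{\nabla\ell(\w^t)}{h^t}+E^2\gamma^2$. Summing over
$t$, we obtain
\[
\frac1N\sum_{t=0}^{N-1}\Ex\|\nabla\ell(\w^t)\|
\le\frac{\Delta}{\gamma N}+\frac\varepsilon3+E^2\gamma\le\varepsilon .
\]
Since $\varepsilon\le\Delta\le1$, the number of calls to Algorithm~\ref{alg:encore} is at
most $(N/q+1)b_0+Nb_1\lesssim_E\Delta/\varepsilon^3$. Theorem~\ref{thm:unbiased} bounds the
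conditional expected cost of each call, which proves the claim for $k=3$. For $k=2$, take
$q=1$. No Hessian is then used, and there are $Nb_0\lesssim_E\Delta/\varepsilon^4$
calls.\qed

\section{Proof of the lower bounds}\label{app:lower}

One worker receives a secret that consists of $T$ vectors in $\R^m$. We build an objective
whose approximate stationary points all display this secret in the parameters of the worker
across the link. We then realize the objective as a pipeline with activations in $K_e$. This
is possible with $T$ of order $\Delta/\varepsilon$, and with $m$ of order
$\W_e^2/\varepsilon^2$ or $\F_e^2/\varepsilon^2$, depending on the direction. All constants
in this appendix are absolute.

\subsection{A landscape that reveals its secret}

Let $\mathcal C$ be a maximal subset of the unit ball of $\R^m$ with pairwise distances at
least $1/2$. Comparing volumes gives $|\mathcal C|\ge2^m$. The secret is a word
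$\mathbf c=(c_1,\dots,c_T)\in\mathcal C^T$. The variables are $\tau\in\R^T$, a clock
$\sigma\in\R$, and $z=(u_1,\dots,u_T)\in(\R^m)^T$. We fix the following auxiliary functions.

\begin{itemize}
\item On any Euclidean space, $S(u)=\psi(\|u\|)u/\|u\|$ and $S(0)=0$. Here $\psi$ is smooth,
$\psi(r)=r$ on $[0,4]$, $0\le\psi'\le1$, and $\psi$ is constant on $[6,\infty)$. The map $S$
is $1$-Lipschitz and is the identity on $4\B$. Its values and first three derivatives are
bounded independently of the dimension. We write $S_t(\tau)$ for coordinate $t$ of
$S(\tau)$.
\item The function $\varphi\ge0$ is smooth and even, is supported in $[-1,1]$, and satisfies
$\sum_{s\in\mathbb Z}\varphi(\sigma-s)=1$. Put $\Psi(\sigma)=\int_{-\infty}^\sigma\varphi$,
so that $0\le\Psi\le1$ and $\Psi(0)=1/2$.
\item The function $V$ is defined by $V(0)=0$ and
$V'(\sigma)=1-2\sum_{s\le0}\varphi(\sigma-s)$. Its slope is $-1$ for $\sigma\le0$ and $1$
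for $\sigma\ge1$, and $V\ge-1$.
\item The function $\chi:\R\to[0,1]$ is smooth, equals one on $[-1,0]$, and vanishes outside
$(-2,1)$. Put $\chi_t=\chi(\sigma-t)$ and $\boldsymbol\chi=(\chi_1,\dots,\chi_T)$. At most
three entries of $\boldsymbol\chi$ are nonzero.
\item Finally, $\Gamma(r)=(1-25r)_+^4$. Put $\delta_s^2=\sum_{t\le s}\|u_t-c_t\|^2$ and
$B_s=\Gamma(\delta_s^2)$ for $0\le s\le T$. Set $B_s=1$ for $s<0$ and $B_s=0$ for $s>T$.
The sequence $B_s$ is nonincreasing.
\end{itemize}

For a small constant $\eta>0$, define
$\Phi_{\mathbf c}=\frac12\|\tau\|^2+H(\sigma,z)-I_1-I_2-I_3$, where
\begin{gather*}
H=V(\sigma)+\tfrac12\|\boldsymbol\chi\|^2+\tfrac12\sum_{t=1}^T(\|u_t\|-2)_+^2
+\tfrac\eta2\sum_{t=1}^T\chi_t^3\|S(u_t)\|^2,\\
I_1=\ip{S(\tau)}{\boldsymbol\chi},\qquad
I_2=2\sum_{s=1}^T\Psi(\sigma-s)B_s,\qquad
I_3=\eta\sum_{t=1}^TS_t(\tau)^2\chi_t\ip{c_t}{S(u_t)} .
\end{gather*}
The term $I_1$ makes $\tau$ follow the clock. The term $I_2$ advances the clock while the
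blocks behind it are correct. The term $I_3$ pulls the current block toward its secret
value.

The function $H$ does not depend on $\mathbf c$, and its gradient is $O(1)$-Lipschitz. We
have $H\ge-1$, $H(0,0)\le3/2$, $0\le I_2\le2T$, and $|I_1|+|I_3|\lesssim1$. Therefore
\begin{equation}\label{eq:landgap}
\Phi_{\mathbf c}(0)-\inf\Phi_{\mathbf c}\lesssim T .
\end{equation}

\begin{lemma}\label{lem:landscape}
If $\eta$ is a sufficiently small absolute constant, then
$\|\nabla\Phi_{\mathbf c}(\tau,\sigma,z)\|\le\eta^2$ implies $\|z-\mathbf c\|<1/5$.
\end{lemma}
\begin{proof}
The two sums that carry the factor $\eta$ have gradients of norm $O(\eta)$ everywhere,
because at most three of their terms are active.

\emph{The clipping is inactive.} We have
$\nabla_\tau\Phi_{\mathbf c}=\tau-DS(\tau)^\top\boldsymbol\chi+O(\eta)$. Hence
$\|\tau\|\le\sqrt3+O(\eta)<4$. So $S$ is the identity near $\tau$, and
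\begin{equation}\label{eq:sync}
\|\tau-\boldsymbol\chi\|=O(\eta).
\end{equation}
Suppose that $\|u_t\|\ge4$ for some $t$. Then every $B_s$ with $s\ge t$ vanishes near $z$,
and $\|\nabla_{u_t}\Phi_{\mathbf c}\|\ge2-O(\eta)$. This is impossible, so $S$ is also the
identity near each $u_t$.

\emph{The position of the clock.} By \eqref{eq:sync}, the $\sigma$-derivative of
$\frac12\|\boldsymbol\chi\|^2-I_1$ is $O(\eta)$. Thus
\[
\partial_\sigma\Phi_{\mathbf c}=1-2\sum_{s\in\mathbb Z}\varphi(\sigma-s)B_s+O(\eta).
\]
Let $t$ be the integer with $t-1\le\sigma<t$. The sum is a convex combination of $B_{t-1}$
and $B_t$, and it must lie in $[1/4,3/4]$. Since $B_{t-1}\ge B_t$, we get
\begin{equation}\label{eq:frontier}
B_{t-1}\ge1/4,\qquad B_t\le3/4 .
\end{equation}
In particular, $1\le t\le T+1$. If $t=T+1$, then $B_T>0$, which is the claim.

\emph{The clock cannot stop earlier.} Suppose that $t\le T$. Since $\Gamma(r)\ge1-100r$,
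inequality \eqref{eq:frontier} gives $\delta_t\ge1/20$. Differentiate $\Phi_{\mathbf c}$ in
$z$ along the vector
\[
X=(u_1-c_1,\dots,u_t-c_t,0,\dots,0),\qquad\|X\|=\delta_t .
\]
There are three contributions.
\begin{enumerate}
\item Each term $\frac12(\|u_s\|-2)_+^2$ contributes a nonnegative amount, because
$\|c_s\|\le1$.
\item Term $s$ of $-I_2$ contributes
$4\Psi(\sigma-s)\,|\Gamma'(\delta_s^2)|\,\delta_{\min\{s,t\}}^2\ge0$. If $t\ge2$, then
$\Psi(\sigma-t+1)\ge1/2$ and $|\Gamma'(\delta_{t-1}^2)|\ge100B_{t-1}\ge25$. So $-I_2$
contributes at least $50\delta_{t-1}^2$. This also holds for $t=1$, where $\delta_0=0$.
\item The gradient in $u_s$ of the two $\eta$-sums is
$\eta\chi_s^3(u_s-c_s)+\eta\chi_s(\chi_s^2-\tau_s^2)c_s$. By \eqref{eq:sync}, the second
parts have total norm $O(\eta^2)$. Since $\chi_t=1$, these sums contribute at least
$\eta\|u_t-c_t\|^2-O(\eta^2)\delta_t$.
\end{enumerate}
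Adding the contributions gives
\[
\eta^2\delta_t\ge\ip{\nabla_z\Phi_{\mathbf c}}X\ge\eta\delta_t^2-O(\eta^2)\delta_t .
\]
Hence $\delta_t=O(\eta)$. For small $\eta$ this contradicts $\delta_t\ge1/20$.
\end{proof}

From now on $\eta$ is fixed.

\subsection{Random rotations turn width into dimension}

\begin{lemma}\label{lem:rotation}
Let $Z\subset\R^d$ be compact, convex and symmetric, and let $m\ge d$. Let $A$ be a
uniformly random $m\times d$ matrix with orthonormal columns. There is a number
$\rho\ge\W(Z)/\sqrt m$ with the following property. For each $v$ in the unit ball of $\R^m$,
some measurable choice $z_v(A)\in Z$ satisfies $\Ex[Az_v(A)]=\rho v$.
\end{lemma}
\begin{proof}
By scaling it suffices to treat unit vectors $v$. Let $z_v(A)$ be the maximizer of
$\ip{A^\top v}{\cdot}$ over $Z$ that has least norm. If an orthogonal matrix $O$ fixes $v$,
then $OA$ has the same law as $A$, and $z_v(OA)=z_v(A)$. So every such $O$ fixes
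$\Ex[Az_v(A)]$. This vector must therefore equal $\rho v$, where
$\rho=\Ex\max_{z\in Z}\ip{A^\top v}z$.

Let $g$ be standard Gaussian in $\R^m$. The vector $A^\top v$ is distributed as the first
$d$ coordinates of $g/\|g\|$. The length and direction of $g$ are independent, so
$\rho=\W(Z)/\Ex\|g\|\ge\W(Z)/\sqrt m$.
\end{proof}

\subsection{Realizing the landscape across a link}

Write $K=K_e$ and $d=d_e$. We treat both directions together, using two sets
$\mathcal X,\mathcal X'\subset\R^d$ and a matrix $M$ with $M\B\subset\mathcal X'$.
\begin{itemize}
\item \emph{Forward case:} $\mathcal X=K$, $\mathcal X'=\B$, and $M=I$.
\item \emph{Backward case:} $\mathcal X=\B$, $\mathcal X'=K$, and $M$ is a $d\times d$
matrix that attains $\F(K)$.
\end{itemize}
Put $Z=M^\top\mathcal X$ and $\omega=\W(Z)$. In the forward case $\omega=\W_e$. In the
backward case $\omega\ge\F_e/\sqrt3$, by \eqref{eq:ellipsoid}.

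Assume $m\ge d$, and apply Lemma~\ref{lem:rotation} to $Z$. Let $\xi_v(A)$ be the least-norm
solution of $M^\top\xi=z_v(A)$. In both cases,
\begin{equation}\label{eq:channel}
\xi_v(A)\in\mathcal X,\qquad\Ex[AM^\top\xi_v(A)]=\rho v,\qquad\rho\ge\omega/\sqrt m .
\end{equation}
Fix a unit vector $o\in K$. It belongs to both $\mathcal X$ and $\mathcal X'$.

A sample $x$ consists of the following independent items: a uniform type $i\in\{1,2,3\}$, a
uniform index $s\in\{1,\dots,T\}$, the matrix $A$, uniform signs $\zeta_1,\dots,\zeta_T$,
and a uniform sign $\zeta'_{\mathbf b}$ for each word $\mathbf b$ over $\mathcal C$ of
length at most $T$. Its law does not depend on $\mathbf c$. Define two vectors
$\alpha(\tau;x)$ and $\pi(\sigma,z;x)$ in $\R^d$ according to the type:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|l}
i&\alpha&\pi\\\hline
1&S_s(\tau)\,o&3T\chi_s\,o\\
2&\zeta'_{(c_1,\dots,c_s)}\,o&
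6T\,\Psi(\sigma-s)\sum_{\mathbf b\in\mathcal C^s}\zeta'_{\mathbf b}\,
\Gamma\big(\sum_{t\le s}\|u_t-b_t\|^2\big)\,o\\
3&\sum_t\zeta_tS_t(\tau)^2\,\xi_{c_t}(A)&
(3\eta/\rho)\sum_t\zeta_t\chi_t\,MA^\top S(u_t)
\end{array}
\]
Only $\alpha$ depends on the secret. A product of two distinct signs has mean zero. With
\eqref{eq:channel}, this shows that type $i$ contributes $I_i$ to the mean of
$\ip\alpha\pi$. Thus
\begin{equation}\label{eq:mean}
\Ex_x\ip\alpha\pi=I_1+I_2+I_3 .
\end{equation}

For a map $p$ and a set $\mathcal Y$, let $[p]_{\mathcal Y}$ be the least $r$ such that
$r\mathcal Y$ contains all values of $p$ and all its derivatives of order at most three
applied to unit vectors. We claim that, for every $x$,
\begin{equation}\label{eq:norms}
[\alpha]_{\mathcal X}\lesssim1,\qquad[\pi]_{\mathcal X'}\lesssim T+1/\rho .
\end{equation}
Type 1 is immediate. In type 2, the bumps have radius $1/5$ and their centers are at least
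$1/2$ apart. Their supports are therefore disjoint, and each is a $C^3$ function whose
derivatives are bounded independently of the dimension. In type 3, the Leibniz rule and the
Cauchy--Schwarz inequality show that $\tau\mapsto(S_t(\tau)^2)_t$ and its first three
derivatives are bounded in $\ell_1$. Since $\pm\xi_{c_t}(A)\in\mathcal X$, this bounds
$[\alpha]_{\mathcal X}$. The sum that defines $\pi$ has at most three active terms, and
$MA^\top\B\subset\mathcal X'$. This proves \eqref{eq:norms}.

\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Parameters.} Choose an absolute constant $C_1$ with
$[\alpha/C_1]_{\mathcal X}\le1/4$. For a small absolute constant $\kappa>0$, set
\[
\mu=\frac{2\varepsilon}{\eta^2},\qquad
T=\Big\lfloor\frac{\kappa\Delta}{\mu}\Big\rfloor,\qquad
m=\Big\lfloor\frac{\kappa^2\omega^2}{\mu^2}\Big\rfloor .
\]
If the constant $c$ in the theorem is small enough in terms of $\kappa$ and $\eta$, then
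$T\ge1$ and $m\ge4d$. The functions $\mu H$ and $\mu\|\tau\|^2/2$ then also have
$1$-Lipschitz gradients. Since $\Delta\le1$, we have $\mu(T+1/\rho)\le2\kappa$. By
\eqref{eq:norms} and \eqref{eq:landgap}, we can fix $\kappa$ so that
\[
[C_1\mu\pi]_{\mathcal X'}\le1/4,\qquad
\mu\big(\Phi_{\mathbf c}(0)-\inf\Phi_{\mathbf c}\big)\le\Delta .
\]

\emph{The pipeline.} Call worker $e$ \emph{informed} in the forward case, and worker $e+1$
informed in the backward case. The informed worker has parameters $\tau$, the penalty
$\mu\|\tau\|^2/2$, and the vector $\alpha/C_1$. The worker at the other end of link $e$ has
parameters $(\sigma,z)$, the penalty $\mu H$, and the vector $-C_1\mu\pi$. The remaining
workers have no parameters.

In both cases the vector of worker $e$ satisfies $[\,\cdot\,]_K\le1/4$. Let $a_e$ output
this vector and ignore its input. The vector $p$ of worker $e+1$ satisfies $[p]_\B\le1/4$.
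Choose unit vectors $o_j\in K_j$, with $o_E=1$, and set
\[
a_{e+1}(y,w;x)=\ip y{p(w;x)}\,o_{e+1},\qquad
a_j(y)=\ip y{o_{j-1}}\,o_j\quad(j>e+1),\qquad a_j=0\quad(j<e).
\]
For $y\in K$, a derivative of order $j\le3$ of $\ip y{p(w)}$ is a sum of $j+1$ terms. On
unit vectors, each term has size at most $1/4$. So Assumption~\ref{as:stage} holds with
$k=3$. By \eqref{eq:mean}, the objective is $\ell=\mu\Phi_{\mathbf c}$, and
Assumption~\ref{as:gap} holds by the choice of parameters.

\emph{Counting bits.} Draw $\mathbf c$ uniformly from $\mathcal C^T$, independently of the
seed. By Markov's inequality, the output satisfies
$\|\nabla\ell(\hat\w)\|\le2\varepsilon=\mu\eta^2$ with probability at least $1/2$. On this
event, Lemma~\ref{lem:landscape} shows that $\mathbf c$ is the unique word in
$\mathcal C^T$ nearest to the output $\hat z$.

Consider all the workers on the side of link $e$ that outputs $\hat z$. Their inputs do not
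depend on $\mathbf c$. Let $\Pi$ be the string of bits that they read from link $e$ before
halting. For a fixed seed, their actions are determined by the incoming bits. So $\Pi$
determines $\hat z$, and the possible values of $\Pi$ form a prefix-free set. Let
$\mathsf H$ and $\mathsf I$ denote entropy and mutual information in bits. The inequalities
of Kraft and Fano give
\[
\Ex|\Pi|\ \ge\ \mathsf H(\Pi\mid\text{seed})\ \ge\ \mathsf I(\mathbf c;\Pi\mid\text{seed})
\ \ge\ \tfrac12\log_2|\mathcal C^T|-1\ \ge\ \frac{Tm}{4}
\ \gtrsim\ \frac{\omega^2\Delta}{\varepsilon^3}.
\]
At least this many expected bits are therefore needed for some fixed secret. The bits of
$\Pi$ travel forward in the forward case, where $\omega=\W_e$. They travel backward in the
backward case, where $\omega\ge\F_e/\sqrt3$. Decreasing $c$ if necessary proves both
parts.\qed

\end{document}
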